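\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Hf}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}

\title{Exact tests for the amenability of univariate analytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Amenability is a property of a function which ensures that its backward stable algorithms are forward stable. Beltr\'an gave sufficient conditions for a univariate real analytic function to be amenable. We weaken them to conditions that are necessary and sufficient. We then consider analytic functions which, near an end of their domain, solve a linear differential equation with coefficients in a Hardy field, for example with rational coefficients. Such a function is amenable at that end exactly when its condition number is comparable to one of at most $n+1$ explicit quantities, where $n$ is the order of the equation. For these functions, amenability is also equivalent to the uniform bound of the forward error by the backward error times the condition number. Explicit classifications follow for equations of orders one and two and for exponential polynomials.
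\end{abstract}

\section{Introduction}

A rounding error analysis usually ends with a bound on the backward error. To turn it into a statement about the computed value, one appeals to the rule
\begin{center}
forward error $\lesssim$ backward error $\times$ condition number.
\end{center}
The condition number only describes infinitesimal perturbations, so the rule needs a hypothesis if it is to hold with constants independent of the input. Beltr\'an, Noferini and Vannieuwenhoven \cite{BNV} supplied one, called {\em amenability}. They proved that backward stable algorithms for amenable functions are forward stable, and that forward stable algorithms for compatible amenable functions can be composed stably.

For real analytic functions of one variable, Beltr\'an \cite[Propositions 2.1--2.4]{Bel} found a practical test. It asks that the condition number tend to infinity at the finite nonzero ends of the domain and along sequences approaching the zero set, and that
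\begin{equation}\label{eq:H}
H(f,x)=\frac{x^2f(x)f''(x)}{f(x)^2+x^2f'(x)^2}
\end{equation}
be bounded near both ends. As far as we know, this is the best univariate criterion available. It is only sufficient: it misses amenable functions as simple as $2x+\sin x$ or the sine integral, and it cannot show that a function is not amenable.

In this work we give exact tests. Theorem \ref{th:exact} applies to all real analytic functions and replaces the pointwise bound on $H$ by a bound on its integrals. Our main result, Theorem \ref{th:main}, concerns solutions of linear differential equations with coefficients in a Hardy field. This class contains the exp--log functions and the holonomic (D-finite) functions. The theorem lists the possible sizes of the condition number of an amenable solution, and shows that within this class amenability is not only sufficient but also necessary for the rule above.

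Several ideas come from elsewhere. The function $H$ and its relation with the derivative of the condition number are from \cite{Bel}. The comparison of a condition number with the inverse distance to ill-posed inputs is a theme of Demmel \cite{Dem}. Lemma \ref{lem:lip} is the standard regularization of a slowly varying metric, see \cite[Section 1.4]{Hor}. We choose points and rescale as in Zalcman's lemma \cite{Zal}, and the proof of Lemma \ref{lem:mean} is a dyadic iteration in the style of Campanato. Freezing coefficients to compare $f'/f$ with characteristic roots goes back to Poincar\'e and Perron. For the general theory of differential equations over Hardy fields see \cite{ADH}; we only need the classical facts recalled below.

\subsection{The condition number}

Throughout, $0\le a<b\le\infty$ and $f:(a,b)\to\R$ is real analytic and not identically zero, with zero set $\I$. As in \cite{Bel}, negative arguments are handled through $f(-x)$, and finite unions of intervals are handled one component at a time.

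The relative distance between nonzero numbers is $\dist(x,y)=|\log(y/x)|$ if they have the same sign. The distance from a nonzero number to $0$, to a number of the opposite sign, or to the empty set is $\infty$. The corresponding condition number is
\[
\kappa(f,x)=\left|\frac{xf'(x)}{f(x)}\right|\quad(x\notin\I),\qquad \kappa(f,x)=\infty\quad(x\in\I),
\]
and $\mu(f,x)=1+\kappa(f,x)$. We write $\phi\asymp\psi$ if $\phi\le K\psi$ and $\psi\le K\phi$ for some constant $K$. The value of $K$ may change from line to line.

\subsection{Amenability and the error rule}

\begin{definition}\label{def:am}
The function $f$ is {\em amenable} \cite{BNV} if there is $C\ge1$ such that, whenever $x\in(a,b)\setminus\I$ and $\dist(x,y)<1/(C\mu(f,x))$,
\begin{equation}\tag{A}\label{eq:A}
y\in(a,b)\quad\text{and}\quad\mu(f,y)\le C\mu(f,x).
\end{equation}
It {\em obeys the error rule} if the same holds with \eqref{eq:A} replaced by
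\begin{equation}\tag{R}\label{eq:R}
y\in(a,b)\quad\text{and}\quad\dist(f(x),f(y))\le C\mu(f,x)\,\dist(x,y).
\end{equation}
Either property holds {\em at} an end $c\in\{a,b\}$ if it holds for all $x\notin\I$ close enough to $c$.
\end{definition}

Integrating \eqref{eq:A} gives \eqref{eq:R}, which is the inequality that converts backward errors into forward errors. Moreover, $f$ is amenable if and only if it is amenable at $a$ and at $b$, see Lemma \ref{lem:lip}.

\subsection{Hardy fields}\label{sec:hardy}

By a {\em Hardy field at $c$} we mean a field $\Hf$ of one-sided germs at $c$ of differentiable real functions, which contains the rational functions and is closed under differentiation. Examples are the real meromorphic germs and Hardy's exp--log germs. Each element of $\Hf$ has constant sign near $c$, and has a limit in $[-\infty,\infty]$. We use two theorems from \cite{Ros}:
\begin{itemize}
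\item Every Hardy field is contained in a real closed Hardy field.
\item If $P\in\Hf[Y]$ and a real $C^1$ germ $y$ satisfies $y'=P(y)$, then $y$ lies in a Hardy field containing $\Hf$.
\end{itemize}
By the first one we may, and will, take $\Hf$ real closed, so that $\Hf[i]$ is algebraically closed.

\section{Exact results for one variable functions}

The results of this section are proved in Section \ref{sec:proofs}.

\subsection{Necessary and sufficient conditions for amenability}

Let $d\sigma=\sqrt{1+\kappa(f,x)^2}\,dx/x$. This is arc length on the graph of $|f|$ drawn in log--log scale.

\begin{theorem}\label{th:exact}
The function $f$ is amenable if and only if both of the following hold:
\begin{enumerate}
\item $\kappa(f,\cdot)$ is unbounded in every neighborhood of each end $c$ with $0<c<\infty$.
\item There is $C$ such that $\left|\int_x^yH(f,\cdot)\,d\sigma\right|\le C$ for all $[x,y]\subset(a,b)\setminus\I$ with $\sigma([x,y])\le1$.
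\end{enumerate}
\end{theorem}

At a zero of order $k$ the function $H$ tends to $(k-1)/k$. Hence, if $H$ is bounded near both ends, then it is bounded, and item 2 holds. Theorem \ref{th:exact} therefore contains Propositions 2.1--2.4 of \cite{Bel}, and shows that their hypothesis on sequences approaching $\I$ can be deleted.

\subsection{Solutions of linear differential equations}

Fix an end $c\in\{a,b\}$. Put $\delta=x\frac{d}{dx}$ if $c\in\{0,\infty\}$, and $\delta=(x-c)\frac d{dx}$ otherwise. Any homogeneous linear differential equation of order $n\ge1$ over a Hardy field $\Hf$ at $c$ can be written as
\begin{equation}\label{eq:ode}
\delta^nf+A_{n-1}\delta^{n-1}f+\cdots+A_0f=0,\qquad A_k\in\Hf.
\end{equation}
Its {\em roots} are the roots $\lambda_1,\dots,\lambda_n\in\Hf[i]$ of $z^n+A_{n-1}z^{n-1}+\cdots+A_0$. A root is {\em large} if $|\lambda_k(x)|\to\infty$ as $x\to c$. The other roots are bounded.

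\begin{theorem}\label{th:main}
Assume that $f$ satisfies \eqref{eq:ode} near $c$. The following are equivalent:
\begin{enumerate}
\item[(i)] $f$ is amenable at $c$.
\item[(ii)] $f$ obeys the error rule at $c$.
\item[(iii)] Near $c$, one of the following holds. If $c\in\{0,\infty\}$,
\begin{equation}\label{eq:zeros}
\mu(f,x)\asymp1+\frac1{\dist(x,\I)}
\end{equation}
or
\begin{equation}\label{eq:root}
\kappa(f,x)\asymp|\lambda_k(x)|\quad\text{for some large root }\lambda_k.
\end{equation}
If $0<c<\infty$, either $|x-c|\,\kappa(f,x)\asymp1$, or $|x-c|\,\kappa(f,x)\asymp|\lambda_k(x)|$ for some large root $\lambda_k$.
\end{enumerate}
\end{theorem}

The roots may be multiple, the singularity at $c$ may be irregular, and $f$ may oscillate. In three important cases, item (iii) reduces to an inspection.

\begin{corollary}\label{cor:one}
Assume that $f'/f$ lies in a Hardy field at $c$. If $c\in\{0,\infty\}$, then $f$ is amenable at $c$. If $0<c<\infty$, the limit
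\[
\gamma=\lim_{x\to c}\left|\frac{\log|f(x)|}{\log|x-c|}\right|\in[0,\infty]
\]
exists, and $f$ is amenable at $c$ if and only if $\gamma>0$.
\end{corollary}

\begin{corollary}\label{cor:two}
Assume that $\delta^2f+A\,\delta f+Bf=0$ near $c$, with $A,B$ in a Hardy field at $c$. If the zeros of $f$ do not accumulate at $c$, then Corollary \ref{cor:one} applies. If they do, then $f$ is amenable at $c$ if and only if $c\in\{0,\infty\}$ and both $A$ and $B$ are bounded near $c$.
\end{corollary}

A nonzero real-valued exponential polynomial $f(x)=\sum_jP_j(x)e^{\omega_jx}$, with complex polynomials $P_j$ and complex exponents $\omega_j$, can be written as
\[
f(x)=x^me^{\alpha x}\bigl(T(x)+O(1/x)\bigr)\qquad(x\to\infty),
\]
where $T\not\equiv0$ is a real finite trigonometric sum. Its frequencies need not be commensurable.

\begin{corollary}\label{cor:exp}
Such an $f$ is amenable in $(0,\infty)$ if and only if $\alpha T+T'$ is either identically zero or bounded away from zero on $\R$.
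\end{corollary}

\section{Examples of amenable functions}

\subsection{Exp--log and special functions}

By Corollary \ref{cor:one}, every nonzero exp--log function that is analytic in $(0,\infty)$ is amenable there. By Corollary \ref{cor:two}, so is every analytic function in $(0,\infty)$ with finitely many zeros that solves a second order equation with rational coefficients. Infinitely many zeros can also occur. The Bessel function $K_{i\nu}$, $\nu>0$, solves $\delta^2f+(\nu^2-x^2)f=0$, and its zeros accumulate only at $0$, where the coefficients are bounded.

\subsection{Functions for which $H$ is unbounded}

The condition number $|\sin x|/\mathrm{Si}(x)$ of the sine integral is bounded in $(0,\infty)$, so $\mathrm{Si}$ is amenable. However, $H(\mathrm{Si},2k\pi)=2k\pi/\mathrm{Si}(2k\pi)\to\infty$. Similarly, $2x+\sin x$ is amenable by Corollary \ref{cor:exp}, although $H\sim-x/4$ along $x=2k\pi+\pi/2$. Thus Theorem \ref{th:exact} is strictly stronger than the test in \cite{Bel}. Table \ref{tab:yes} collects these and other examples.

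\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}
\hline
$f(x)$&Domain&Reason\\\hline
$\arccos x$&$(0,1)$&Cors. \ref{cor:one} and \ref{cor:two}, $\gamma=1/2$ at $1$\\\hline
erf, erfc, Ei, Ai, Bi&$(0,\infty)$&Cor. \ref{cor:two}, finitely many zeros\\\hline
$I_\nu$, $K_\nu$, $K_{i\nu}$ $(\nu\ge0)$&$(0,\infty)$&Cor. \ref{cor:two}\\\hline
$\mathrm{Si}(x)$, $2x+\sin x$&$(0,\infty)$&$\kappa$ is bounded\\\hline
$e^x(A+\sin x)$, $|A|>\sqrt2$&$(0,\infty)$&Cor. \ref{cor:exp}\\\hline
\end{tabular}
\caption{Amenable functions.}\label{tab:yes}
\end{table}

\section{Examples of non--amenable functions}

The functions in Table \ref{tab:no} are not amenable and, by Theorem \ref{th:main}, they violate the error rule. In the first two rows this happens even though $\kappa(f,x)\to\infty$ as $x\to1$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|l|}
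\hline
$f(x)$&Domain&Reason\\\hline
$\arcsin x$, $\operatorname{artanh}x$&$(0,1)$&Cors. \ref{cor:one} and \ref{cor:two}, $\gamma=0$ at $1$\\\hline
$\log\log x$&$(1,\infty)$&Cor. \ref{cor:one}, $\gamma=0$ at $1$\\\hline
$J_\nu$, $Y_\nu$ $(\nu\ge0)$&$(0,\infty)$&Cor. \ref{cor:two}, $B=x^2-\nu^2$\\\hline
$\mathrm{Ai}(-x)$&$(0,\infty)$&Cor. \ref{cor:two}, $B=x^3$\\\hline
$e^x(A+\sin x)$, $|A|\le\sqrt2$&$(0,\infty)$&Cor. \ref{cor:exp}\\\hline
\end{tabular}
\caption{Non--amenable functions.}\label{tab:no}
\end{table}

For equations of higher order, one cannot expect a test as simple as Corollary \ref{cor:two}. For irrational $\beta$ let
\[
f_\beta(x)=e^{x^3}T(x),\qquad T(x)=2-\cos x-\cos\beta x.
\]
This function is positive in $(0,\infty)$, is amenable at $0$, and solves an equation of order five whose coefficients are polynomials in $x$ and $\beta$. Write $\|\cdot\|$ for the distance to the nearest integer.

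If $\beta$ is a quadratic irrational, then $\sqrt{T(x)}\asymp\|x/2\pi\|+\|\beta x/2\pi\|\ge1/(Kx)$ for large $x$. Since $|T'|\le K\sqrt T$, we get $f_\beta'/f_\beta=3x^2+O(x)$. So $\mu\asymp x^3$, and $f_\beta$ is amenable by Lemma \ref{lem:lip}.

If $\beta$ is a Liouville number, take $x_j=2\pi q_j$ with integers $q_j\to\infty$ such that $\|q_j\beta\|\le q_j^{-3}$. Then $T(x_j)=O(x_j^{-6})$ and $T(x_j\pm x_j^{-2})\ge x_j^{-4}/K$, while $e^{x^3}$ changes by a bounded factor between these points. Hence $f_\beta$ has a local minimum $y_j$ with $|y_j-x_j|<x_j^{-2}$ and $f_\beta(x_j+x_j^{-2})/f_\beta(y_j)\to\infty$. Since $\mu(f_\beta,y_j)=1$, the error rule fails.

Both behaviors thus occur for dense sets of $\beta$. Diophantine approximation enters the study of zeros of exponential polynomials in a similar way, see \cite{COW}.

\section{Proofs of the main results}\label{sec:proofs}

We use the variable $t=\log x\in J=(\log a,\log b)$. Put $F(t)=f(e^t)$ and $p=F'/F$, and let $d(t)$ be the distance from $t$ to the zero set of $F$. Define $r:\R\to[0,1]$ by $r=1/(1+|p|)=1/\mu$, with $r=0$ at the zeros of $F$ and outside $J$. The condition defining amenability becomes
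\begin{equation}\label{eq:slow}
|s-t|<r(t)/C\ \Longrightarrow\ r(s)\ge r(t)/C.
\end{equation}
The function
\[
\rho(t)=\inf_{s\in\R}\,\bigl(r(s)+|s-t|\bigr)
\]
is $1$-Lipschitz, and it satisfies $0\le\rho\le r$ and $\rho\le\min(1,d)$.

\begin{lemma}\label{lem:lip}
If $f$ is amenable, then $r\le C\rho$ in $J$. If $f$ is amenable at $c$, the same holds near $\log c$. Conversely, suppose that near $\log c$ we have $r\asymp R$, where $R$ is Lipschitz and, in the case $0<c<\infty$, tends to $0$ at $\log c$. Then $f$ is amenable at $c$. Finally, $f$ is amenable if it is amenable at both ends.
\end{lemma}

\begin{proof}
By \eqref{eq:slow}, every term in the infimum is at least $r(t)/C$. For the converse, scale $R$ to be $1$-Lipschitz, and note that it is bounded. If $t$ is close to $\log c$ and $|s-t|<R(t)/2$, then $s$ lies in $J$, is close to $\log c$, and satisfies $R(s)\ge R(t)/2$. This gives \eqref{eq:slow}. Lastly, $F/F'$ is analytic near each zero of $F$, so $r$ is locally Lipschitz in $J$. Hence \eqref{eq:slow} holds with a uniform constant for $t$ in any compact subset of $J$.
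\end{proof}

\subsection{Proof of Theorem \ref{th:exact}}

Let $\theta=\operatorname{arsinh}p$ and $w=\cosh\theta=\sqrt{1+p^2}$. Then $d\sigma=w\,dt$, $w\le\mu\le\sqrt2\,w$, and
\[
H=\frac{p'+p^2-p}{1+p^2}=\frac{d\theta}{d\sigma}+\frac{p^2-p}{1+p^2}.
\]
The last term is bounded. So item 2 says that $\theta$ has oscillation at most some constant $M$ on each zero-free compact interval of $\sigma$-length at most $1$.

Assume that $f$ is amenable. Then $r\le C\rho$, which gives item 1. Also $|(\log\rho)'|\le1/\rho\le\sqrt2\,Cw$ almost everywhere, so $\log\rho$ has bounded oscillation on the intervals above. Since $|\theta|+\log\rho$ is bounded, the same is true of $|\theta|$. By continuity, the oscillation of $\theta$ is at most twice that of $|\theta|$, and item 2 follows.

Assume now items 1 and 2, and consider a component of $\{t\in J:F(t)\neq0\}$. Its infinite ends are at infinite $\sigma$-distance because $w\ge1$. So are its finite ends, because $\theta$ is unbounded near them. Each point $t$ of the component therefore has an interval of $\sigma$-length $1$ on either side. On these intervals $w\le e^Mw(t)$, so each has ordinary length at least $e^{-M}r(t)$. This proves \eqref{eq:slow} with $C=\sqrt2\,e^M$.\qed

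\subsection{Two lemmas on differential equations}

Let $\tau$ be $\log x$, $-\log x$ or $-\log|x-c|$, according as $c$ is $\infty$, $0$ or neither. Then $\delta=\pm d/d\tau$, and $\Hf$ becomes a real closed field of germs at $\tau=+\infty$ that is closed under $d/d\tau$. In this subsection $Y$ is a real solution, near $+\infty$, of a monic equation of order $n$ in $d/d\tau$ over this field, with roots $\lambda_1,\dots,\lambda_n$.

The derivative of a bounded germ of the field tends to $0$, because it has a limit. Moreover, if $u\in\Hf[i]$ tends to $0$, then
\begin{equation}\label{eq:sqrt}
|u^{(m)}(\tau)|\le|u(\tau)|^{1/2}\qquad(1\le m\le n,\ \tau\text{ large}).
\end{equation}
Indeed, if $u$ is real and nonzero, write $u=y^{2m+1}$ with $y\in\Hf$. All derivatives of $y$ tend to $0$, so $u^{(m)}=O(|y|^{m+1})=o(|u|^{1/2})$. For complex $u$, apply this to the real and imaginary parts.

For $h>0$ define
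\[
P_{\tau,h}(z)=\prod_{h|\lambda_k(\tau)|\le1}\bigl(z-h\lambda_k(\tau)\bigr)\prod_{h|\lambda_k(\tau)|>1}\Bigl(1-\frac z{h\lambda_k(\tau)}\Bigr).
\]

\begin{lemma}\label{lem:freeze}
For each $W\ge1$ there are $K,\tau_0$ and $h_0\in(0,1]$ such that, for $\tau\ge\tau_0$ and $0<h\le h_0$, the function $y(s)=Y(\tau+hs)$ satisfies on $[-W,W]$ an equation
\[
P_{\tau,h}(\partial_s)\,y=\sum_{l=0}^nb_l(s)\,y^{(l)},\qquad\|b_l\|_{C^n[-W,W]}\le K\sqrt h.
\]
\end{lemma}

\begin{proof}
Put $v_k(s)=h\lambda_k(\tau+hs)$. Expand $\prod_k(z-v_k(s))$, write the coefficients on the left, and replace $z$ by $\partial_s$. The resulting operator annihilates $y$. Divide it by $-v_k(s)$ for each $k$ with $|v_k(0)|>1$. It is then enough to prove, for $v=v_k$ and $\lambda=\lambda_k$, that
\[
\|v-v(0)\|_{C^n}\le K\sqrt h\ \text{ if }|v(0)|\le1,\qquad
\Bigl\|\frac1v-\frac1{v(0)}\Bigr\|_{C^n}\le K\sqrt h\ \text{ if }|v(0)|>1.
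\]
If $\lambda$ is bounded, so are its derivatives. For small $h_0$ we are then in the first case, and the bound is clear.

Otherwise $u=1/\lambda\to0$, and by \eqref{eq:sqrt} the function $|u|^{1/2}$ is eventually $1$-Lipschitz. So $w(s)=1/v(s)=u(\tau+hs)/h$ satisfies
\[
|w^{(m)}(s)|=h^{m-1}|u^{(m)}(\tau+hs)|\le\sqrt{h|w(0)|}+Wh\qquad(1\le m\le n,\ |s|\le W).
\]
If $|w(0)|<1$, this gives the second bound. If $|w(0)|\ge1$, it gives $\|w/w(0)-1\|_{C^n}\le K\sqrt h$. For small $h_0$ the same estimate then holds for the reciprocal $v/v(0)$, and the first bound follows.
\end{proof}

\begin{lemma}\label{lem:mean}
There is $K$ such that, for all large $\tau$ and all $0<h\le1$,
\[
Y\ge0\text{ on }[\tau-h,\tau+h]\quad\Longrightarrow\quad Y(\tau)\le\frac Kh\int_{\tau-h}^{\tau+h}Y.
\]
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:freeze} with $W=1$. Since $Y\ge0$, it suffices to treat $h\le h_0$. Put $h_j=2^{-j}h$, $y_j(s)=Y(\tau+h_js)$ and
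\[
m_j=\int_{-1}^1y_j,\qquad\langle\chi\rangle_j=\int_{-1}^1y_j\chi,\qquad
E_j=\sqrt{h_j}+\sum_{k=1}^n\min\Bigl(h_j|\lambda_k(\tau)|,\frac1{h_j|\lambda_k(\tau)|}\Bigr).
\]
Summing geometric series gives $\sum_{j\ge0}E_j\le4+4n$.

Let $\chi\in C_c^\infty(-1,1)$ have vanishing moments of orders $0,\dots,n-1$. We claim that
\begin{equation}\label{eq:atom}
|\langle\chi\rangle_j|\le K\|\chi\|_{C^n}E_jm_j.
\end{equation}
Let $\nu$ be the number of roots with $h_j|\lambda_k(\tau)|\le1$. The coefficients of $P_{\tau,h_j}(z)-z^\nu$ are $O(E_j)$. Hence $y_j^{(\nu)}=\sum_{l\le n}\tilde b_ly_j^{(l)}$ with $\|\tilde b_l\|_{C^n}\le KE_j$. The moment conditions let us write $\chi=\zeta^{(\nu)}$ with $\zeta\in C_c^\infty(-1,1)$ and $\|\zeta\|_{C^n}\le2^n\|\chi\|_{C^n}$. Integration by parts gives $|\langle\chi\rangle_j|\le\sum_l\int y_j|(\tilde b_l\zeta)^{(l)}|$, which proves \eqref{eq:atom}.

Fix $\psi_0\in C_c^\infty(-1,1)$, nonnegative and equal to $1$ on $[-1/2,1/2]$. Fix also $\beta_0,\dots,\beta_{n-1}\in C_c^\infty(-1,1)$ such that, for $0\le l<n$, the integral $\int s^l\beta_k$ is $1$ if $l=k$ and $0$ otherwise. Define
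\[
\psi_j=\sum_{k<n}2^{-jk}\Bigl(\int s^k\psi_0\Bigr)\beta_k\quad(j\ge1),\qquad\chi_j(s)=2\psi_j(2s)-\psi_{j+1}(s)\quad(j\ge0).
\]
These functions are uniformly bounded in $C^n$, and each $\chi_j$ has vanishing moments of orders less than $n$. A change of variable gives $\langle\psi_j\rangle_{l+1}=\langle\chi_j\rangle_l+\langle\psi_{j+1}\rangle_l$. Therefore, by \eqref{eq:atom},
\[
\tfrac12m_{N+1}\le\langle\psi_0\rangle_N=\langle\psi_N\rangle_0+\sum_{l<N}\langle\chi_{N-1-l}\rangle_l\le Km_0+K\sum_{l<N}E_lm_l.
\]
Since $\sum E_l\le4+4n$, the discrete Gronwall inequality gives $m_N\le Km_0$ for all $N$. Finally, $m_N\to2Y(\tau)$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}: (i)$\Leftrightarrow$(iii) for $c=\infty$}

Here $\tau=t$. Relation \eqref{eq:zeros} says that $r\asymp\min(1,d)$. Relation \eqref{eq:root} says that $r\asymp1/|\lambda_k|$, a germ whose derivative tends to $0$. In both cases $f$ is amenable at $\infty$ by Lemma \ref{lem:lip}.

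Conversely, assume that $f$ is amenable at $\infty$, so that $\rho\le r\le C\rho$ for large $t$. Call a sequence $t_j\to\infty$ {\em regular} if $\epsilon_j=\rho(t_j)$ is positive and tends to $0$, and
\[
\liminf_{j\to\infty}\ \min_{|s|\le W}\frac{\rho(t_j+\epsilon_js)}{\epsilon_j}>0\qquad\text{for every }W>0.
\]

\begin{lemma}\label{lem:pick}
Suppose that $t_j\to\infty$, $0<D_j\le1$, $D_j<d(t_j)$ and $D_j/\rho(t_j)\to\infty$. Then there is a regular sequence $t_j'$ with $|t_j'-t_j|\le D_j$ and $\rho(t_j')\le\rho(t_j)$.
\end{lemma}

\begin{proof}
Let $t_j'$ maximize $(D_j-|t-t_j|)/\rho(t)$ over $|t-t_j|\le D_j$, and put $D_j'=D_j-|t_j'-t_j|$. Then $D_j'/\rho(t_j')\ge D_j/\rho(t_j)\to\infty$, and in particular $\rho(t_j')\le\rho(t_j)\to0$. By maximality, $\rho(t)\ge\rho(t_j')/2$ whenever $|t-t_j'|\le D_j'/2$.
\end{proof}

\begin{lemma}\label{lem:key}
There is $M$, depending only on $n$, such that every regular sequence has a subsequence along which $\rho(t_j)|\lambda_k(t_j)|$ converges to a number in $(0,M]$, for some $k$.
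\end{lemma}

\begin{proof}
Let $G_j(s)=F(t_j+\epsilon_js)/F(t_j)$. On any compact interval containing $0$, and for large $j$, we have $G_j>0$ and
\begin{equation}\label{eq:Gj}
0<\frac1{C(1+|s|)}-\epsilon_j\le\left|\frac{G_j'(s)}{G_j(s)}\right|\le\frac{\epsilon_j}{\rho(t_j+\epsilon_js)}.
\end{equation}
By regularity and the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly on $\R$ to a positive function $G$. We may assume that the sign of $G_j'$ does not depend on $j$. Integrating the lower bound in \eqref{eq:Gj} shows that $G\to0$ at one of the two ends of $\R$. On $[-1/2,1/2]$ the upper bound is at most $2$, so $1/e\le G\le e$ there.

Pass to a further subsequence on which each $\epsilon_j\lambda_k(t_j)$ tends to some $\ell_k\in\mathbb C\cup\{\infty\}$, and each $k$ stays in the same product in the definition of $P_{t_j,\epsilon_j}$. These polynomials then converge to a nonzero multiple of $z^mQ(z)$, where
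\[
m=\#\{k:\ell_k=0\},\qquad Q(z)=\prod_{0<|\ell_k|<\infty}(1-z/\ell_k).
\]
By Lemma \ref{lem:freeze}, $\partial^mQ(\partial)G=0$ in the sense of distributions. So $G$ is an exponential polynomial, and $Q(\partial)G$ is a polynomial. The complex span of the translates of $G$ has finite dimension, and is therefore closed under differentiation. All its elements tend to $0$ at the same end of $\R$. It contains the polynomial $Q(\partial)G$, which must thus be zero.

Fix a nonnegative $\psi\in C_c^\infty(-1/2,1/2)$ with integral $1$. Since $\int G\,Q(-\partial)\psi=0$,
\[
\frac1e\le\int G\psi\le e\,\|\psi-Q(-\partial)\psi\|_{L^1}.
\]
For a suitable $M=M(n)$, the right side is less than $1/e$ if $Q$ has no root of modulus at most $M$. This proves the lemma.
\end{proof}

Suppose now that \eqref{eq:zeros} fails; we must prove \eqref{eq:root}. Since $r\asymp\rho\le\min(1,d)$, there are $t_j\to\infty$ with $d(t_j)>0$ and $\rho(t_j)/\min(1,d(t_j))\to0$. Lemma \ref{lem:pick}, with $D_j=\min(1,d(t_j))/2$, shows that regular sequences exist.

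Call $\lambda_k$ {\em active} if $\rho|\lambda_k|$ has a limit in $(0,\infty)$ along some regular sequence. Active roots exist by Lemma \ref{lem:key}, and they are large. Let $\Lambda\in\Hf$ be the eventually largest of their moduli, and put
\[
u=1/\Lambda,\qquad q=\rho/u.
\]
We will show that $q\asymp1$. Since $u'\to0$, we have $u(t')/u(t)\to1$ whenever $t\to\infty$ and $t'-t=O(u(t))$.

\medskip\noindent{\em Step 1. If $t_j\to\infty$ and $d(t_j)>u(t_j)$, then $\liminf q(t_j)>0$.}
Otherwise $q(t_j)\to0$ along a subsequence. Lemma \ref{lem:pick}, with $D_j=u(t_j)$, gives a regular sequence $t_j'$ with $q(t_j')\to0$. Lemma \ref{lem:key} then gives an active root with $|\lambda_k(t_j')|/\Lambda(t_j')\to\infty$ along a subsequence. This contradicts the choice of $\Lambda$.

\medskip\noindent{\em Step 2. There is $L_0$ such that no regular sequence has $q(t_j)\to L\in(L_0,\infty)$.}
Each germ $|\lambda_k|/\Lambda$ has a limit at $\infty$. Let $\omega\in(0,1]$ be the least positive one of these limits. If $t_j$ is regular and $q(t_j)\to L\in(0,\infty)$, then by Lemma \ref{lem:key} one of the limits lies in $(0,M/L]$. So $L_0=M/\omega$ works.

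\medskip\noindent{\em Step 3. On some half-line $[t_1,\infty)$, $F$ has no zeros and $q$ is bounded.}
Take a regular sequence $t_j$ along which $q$ has a limit in $(0,\infty)$ and $p$ has a constant sign $\eta$. We use the following observation.
\begin{quote}
$(*)$ If $r<1$ on an interval that starts at $t_j$ and runs in the direction $\eta$, then $F$ has no zero in that interval.
\end{quote}
Indeed, before a first zero, $p$ would be continuous and nonvanishing, so $|F|$ would increase all the way to that zero.

Fix $L>\max(L_0,\lim q(t_j))$, and fix $t_0$ such that $r\le C\rho$ and $CLu<1$ on $[t_0,\infty)$. For large $j$, let $I_j\subset[t_0,\infty)$ be the maximal interval that starts at $t_j$, runs in the direction $\eta$, and on which $q\le L$. On $I_j$ we have $r<1$, so $I_j$ contains no zero of $F$. If the union of the $I_j$ contains a half-line, we are done. If it does not, the far ends $s_j$ of the $I_j$ are finite and tend to $\infty$, and $q(s_j)=L$ for large $j$.

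We claim that in this case $d(s_j)/u(s_j)\to\infty$. If not, along a subsequence there are zeros $z_j=s_j+O(u(s_j))$. Between $s_j$ and $z_j$ we have $r\le C\rho\le C|z_j-s_j|\to0$. By $(*)$, the zero $z_j$ cannot lie beyond $s_j$ in the direction $\eta$. Since $z_j\notin I_j$, the point $t_j$ lies between $z_j$ and $s_j$. But then $u(t_j)\sim u(s_j)$, so $|z_j-t_j|=O(\rho(t_j))$. As $\rho(z_j)=0$, this contradicts the regularity of $t_j$, and the claim follows.

By the claim, Step 1 applies to every sequence $s_j'=s_j+O(u(s_j))$, and it shows that $\rho(s_j')/\rho(s_j)$ stays away from $0$. Hence $s_j$ is regular. Since $q(s_j)=L$, this contradicts Step 2, and Step 3 is proved.

\medskip
By Step 3, $d(t)\to\infty$, so Step 1 gives $\liminf_{t\to\infty}q(t)>0$. Thus $q\asymp1$ and $\mu\asymp\Lambda$. Since $\Lambda\to\infty$, this is \eqref{eq:root}.

\subsection{Proof of Theorem \ref{th:main}: (i)$\Leftrightarrow$(iii) for the other ends}

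The case $c=0$ follows by considering $f(1/x)$. Let $0<c<\infty$ and $\xi=|x-c|=e^{-\tau}$, and define $g$ near $\infty$ by $g(1/\xi)=f(x)$. Then $g$ solves an equation of type \eqref{eq:ode} with roots $-\lambda_k$, and $\kappa(g,1/\xi)\asymp\xi\,\kappa(f,x)$. We claim that
\begin{equation}\label{eq:transfer}
f\text{ is amenable at }c\iff g\text{ is amenable at }\infty\text{ and }\liminf_{y\to\infty}\kappa(g,y)>0.
\end{equation}
By Lemma \ref{lem:lip}, the left side means that $1/\mu(f,x)\asymp R(\xi)$ for a Lipschitz function $R$ with $R(0^+)=0$. This forces $\mu(f,x)\ge1/(K\xi)$, and hence $\liminf\kappa(g,\cdot)>0$. Whenever this last condition holds, $\mu(g,1/\xi)\asymp\xi\,\mu(f,x)$. Now $\tilde R(\tau)=R(\xi)/\xi$ satisfies $\tilde R'(\tau)=\tilde R(\tau)-R'(\xi)$ almost everywhere. So $R$ is Lipschitz with $R(0^+)=0$ exactly when $\tilde R$ is bounded and Lipschitz. Lemma \ref{lem:lip}, applied to $g$, gives \eqref{eq:transfer}.

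If $\liminf\kappa(g,\cdot)>0$, then $g$ has no large zeros, by Rolle's theorem. In that case \eqref{eq:zeros} for $g$ just says that $\kappa(g,\cdot)$ is bounded. By the case $c=\infty$, the right side of \eqref{eq:transfer} therefore holds if and only if $\kappa(g,\cdot)\asymp1$ or $\kappa(g,\cdot)\asymp|\lambda_k|$ for a large root. This is (iii).

\subsection{Proof of Theorem \ref{th:main}: (i)$\Leftrightarrow$(ii)}

We have already noted that (i) implies (ii). For the converse, observe that $\delta f$ also solves an equation of order $n$ over $\Hf$: divide \eqref{eq:ode} by $A_0$ if $A_0\ne0$, and then apply $\delta$. We use Lemma \ref{lem:mean} with $Y=\pm df/d\tau$. It shows that if $s$ is close to $\log c$, $0<h\le\frac13\min(1,|s-\log c|)$, and $F$ is monotone on $[s-h,s+h]$, then
\begin{equation}\label{eq:mono}
h|F'(s)|\le K|F(s+h)-F(s-h)|.
\end{equation}
For $c\in\{0,\infty\}$ this is the lemma itself. For $0<c<\infty$ we have $|d\tau/dt|\asymp1/|s-\log c|$ on $[s-h,s+h]$. The image of this interval then contains an interval with center $\tau(s)$ and radius $h'\le1$, where $h'\asymp h/|s-\log c|$, and we apply the lemma there.

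Assume (ii), with constant $C$. Let $t$ be close to $\log c$ with $r(t)>0$, and write $\mu_0=1/r(t)$. By \eqref{eq:R}, the open interval with center $t$ and radius $r(t)/C$ lies in $J$, and $1/e\le F/F(t)\le e$ on it. Let $|s-t|<r(t)/(4C)$. It suffices to bound $|p(s)|$ by a constant times $\mu_0$, so assume that $|p(s)|>\mu_0$.

Let $t'$ be a point nearest to $s$ with $|p(t')|=\mu_0$. Since $|p(t)|<\mu_0$, we have $0<h:=|s-t'|\le|s-t|$. On $[s-h,s+h]$ we have $|p|\ge\mu_0$, so $F$ is monotone there and \eqref{eq:mono} applies. Moreover, $1/r(t')\le2\mu_0$ and $2h<r(t')/C$. Thus \eqref{eq:R} at the endpoint $t'$ gives
\[
\left|\log\frac{F(s+h)}{F(s-h)}\right|\le4C\mu_0h,\qquad\text{so}\qquad|F(s+h)-F(s-h)|\le4e^2C\mu_0h\,|F(s)|.
\]
By \eqref{eq:mono}, $|p(s)|\le4e^2KC\mu_0$. This completes the proof of Theorem \ref{th:main}.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary \ref{cor:one}]
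The function $f$ has no zeros near $c$ and solves an equation of order one with root $\lambda_1=\delta f/f$. Let $\gamma=\lim|\lambda_1|$. If $c\in\{0,\infty\}$, then $\kappa=|\lambda_1|$, so \eqref{eq:zeros} holds when $\gamma<\infty$ and \eqref{eq:root} holds when $\gamma=\infty$. If $0<c<\infty$, then $|x-c|\kappa\asymp|\lambda_1|$, so (iii) holds exactly when $\gamma>0$. By L'H\^opital's rule, $\gamma$ is the limit in the statement.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Away from the zeros, $y=\delta f/f$ satisfies $\delta y=-y^2-Ay-B$. If there are no zeros near $c$, then $y$ lies in a Hardy field by Section \ref{sec:hardy}.

Assume that the zeros accumulate at $c$. Then (iii) fails if $0<c<\infty$, and by symmetry we may take $c=\infty$. If $A$ and $B$ are bounded, then
\[
|r'|\le\frac{p^2+|Ap|+|B|}{(1+|p|)^2}\le K
\]
almost everywhere near $\infty$. So $r$ is Lipschitz there, and Lemma \ref{lem:lip} applies.

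Conversely, let $f$ be amenable at $\infty$. Then \eqref{eq:zeros} holds. Between consecutive zeros of $F$ there is a point with $\mu=1$, so the gaps between large zeros are bounded below. The function $Y=F\exp(\frac12\int A\,dt)$ has the same zeros and solves $Y''+QY=0$, where $Q=B-A^2/4-A'/2$ and derivatives are taken in $t$. By Sturm's comparison theorem, the limit of $Q$ is neither $-\infty$ nor $+\infty$. Hence $|Y|/(|Y|+|Y'|)$ is Lipschitz, by the computation above. This function equals $0$ at the zeros of $Y$, and $1$ at its critical points $t_j\to\infty$. So $d(t_j)$ is bounded below, and by \eqref{eq:zeros} the sequence $A(t_j)=-2p(t_j)$ is bounded. Since $A$ has a limit, $A$ is bounded. Then $A'\to0$, and $B$ is bounded too.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:exp}]
By Corollary \ref{cor:one}, $f$ is amenable at $0$. Put $S=\alpha T+T'$, so that
\[
f'(x)=x^me^{\alpha x}\bigl(S(x)+O(1/x)\bigr).
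\]
If $S\equiv0$, then $\alpha=0$ and $T$ is a nonzero constant, because $T$ is bounded. So $\kappa$ is bounded near $\infty$. If $\inf|S|>0$, then $\alpha\ne0$ for the same reason. In this case $T(x)$ equals $\int_{-\infty}^0e^{\alpha s}S(x+s)\,ds$ or $-\int_0^\infty e^{\alpha s}S(x+s)\,ds$, according to the sign of $\alpha$. Hence $\inf|T|>0$ and $\kappa\asymp x$. In both cases $f$ is amenable by Lemma \ref{lem:lip}.

Conversely, let $f$ be amenable. It solves an equation $\sum_{k=\nu}^nc_kf^{(k)}=0$ with real constant coefficients and $c_\nu c_n\ne0$. In the form \eqref{eq:ode}, the roots are those of
\[
\sum_{k=\nu}^nc_kx^{-k}\,z(z-1)\cdots(z-k+1).
\]
They are $0,\dots,\nu-1$, together with $n-\nu$ roots for which $z/x$ tends to a nonzero root of $\sum c_k\omega^k$. By Theorem \ref{th:main}, either \eqref{eq:zeros} holds or $\kappa\asymp x$.

We use two standard consequences of almost periodicity. First, there are $x_j\to\infty$ such that $T(\cdot+x_j)\to T$ and $S(\cdot+x_j)\to S$ uniformly. Second, the modulus of a trigonometric sum reaches half of its supremum in every sufficiently long interval.

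Suppose that \eqref{eq:zeros} holds. Then either $\kappa$ is bounded near $\infty$, or $f$ has arbitrarily large zeros and hence arbitrarily large points with $\mu=1$. In both cases \eqref{eq:A} provides $\epsilon>0$ and $X_j\to\infty$ such that $\kappa$ is uniformly bounded on the intervals $[X_j,(1+\epsilon)X_j]$. On these intervals $S=O(1/x)$, so $S\equiv0$.

Suppose that $\kappa\asymp x$, that is, $|f'|\asymp|f|$ near $\infty$. Translating by $x_j$ and passing to the limit gives $|S|\asymp|T|$ on $\R$. Then $|T'|\le K|T|$, so $|T(y)|\le e^{K|x-y|}|T(x)|$ for all $x,y$. Every $x$ is within a bounded distance of a point $y$ with $|T(y)|\ge\frac12\sup|T|$. Hence $\inf|T|>0$, and so $\inf|S|>0$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{ADH} M. Aschenbrenner, L. van den Dries and J. van der Hoeven. Maximal Hardy fields. arXiv:2304.10846, 2023.

\bibitem{Bel} C. Beltr\'an. Univariate amenable functions. arXiv:2507.17404, 2025.

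\bibitem{BNV} C. Beltr\'an, V. Noferini and N. Vannieuwenhoven. When can forward stable algorithms be composed stably? {\em IMA J. Numer. Anal.}, 44(2):886--919, 2024.

\bibitem{COW} V. Chonev, J. Ouaknine and J. Worrell. On the Skolem problem for continuous linear dynamical systems. arXiv:1506.00695, 2015.

\bibitem{Dem} J. W. Demmel. On condition numbers and the distance to the nearest ill-posed problem. {\em Numer. Math.}, 51:251--289, 1987.

\bibitem{Hor} L. H\"ormander. {\em The analysis of linear partial differential operators I}. Springer, 1983.

\bibitem{Ros} M. Rosenlicht. Hardy fields. {\em J. Math. Anal. Appl.}, 93:297--311, 1983.

\bibitem{Zal} L. Zalcman. A heuristic principle in complex function theory. {\em Amer. Math. Monthly}, 82:813--817, 1975.

\end{thebibliography}

\end{document}
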